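\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\ee}{\mathbf{e}}

\title{\bf Faster Randomized Inference Algorithms for Diagnosing Multiple Diseases with Noisy OR-Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study diagnosis in a two-layer noisy {\sc or} network with $n$ independent diseases, $m$ positive findings, any number of negative findings, and rational parameters of total bit length $L$. Heckerman's quickscore algorithm solves this problem by summing $2^m$ terms. We give two randomized algorithms with smaller exponents. The first applies to every such network and has expected time $2^{m-\Omega(m/\log(2+n/m))}L^{O(1)}$. It draws exact samples from the posterior distribution, and with high probability it estimates the posterior probability of every disease to relative error $2^{-m/40}$. The second always returns the exact posterior probabilities. Its expected time is $2^{m-\Omega(m/(\sqrt{1+\Delta}\log L))}L^{O(1)}$, where $\Delta$ is the average number of parents of a positive finding, and is also at most $2^{m-\Omega(m^2/((m+n)\log^2L))}L^{O(1)}$. For inputs of length polynomial in $m$, the first algorithm always saves a superpolynomial factor over quickscore, and the second does so whenever $\Delta=o(m^2/\log^4m)$. The improvements are asymptotic and require exponential space.
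\end{abstract}

\section{Introduction}

A diagnostic program that allows a patient to have several diseases at once must weigh exponentially many explanations. Working with a probabilistic version of Quick Medical Reference (QMR), \citet{Heckerman} showed that the exponential cost can be moved from the diseases to the positive findings. His quickscore algorithm uses $O(nm^-2^m)$ arithmetic operations for $n$ diseases, $m$ positive findings, and $m^-$ negative findings.

Each additional positive finding thus doubles the work. Later methods avoid this cost when the network is sparse or its links are weak. For general networks in which diseases outnumber positive findings, however, I know of no earlier worst-case improvement of the factor $2^m$, even for approximate inference.

This paper gives two such improvements. Let $L$ be the bit length of the input. The first algorithm, {\em batchscore}, places no restriction on the graph, the priors, or the link probabilities. In expected time
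\[
2^{\,m-\Omega(m/\log(2+n/m))}\,L^{O(1)},
\]
it draws exact posterior samples and, with high probability, finds the posterior probability of every disease to relative error $2^{-m/40}$. The second algorithm, {\em modscore}, returns the same exact answers as quickscore; its random choices affect only its running time. If the positive findings have $\Delta$ parents on average, its expected time is $2^{m-\kappa}L^{O(1)}$, where
\[
\kappa=\Omega\left(\max\left\{\frac{m^2}{(m+n)\log^2L},\ \frac{m}{\sqrt{1+\Delta}\,\log L}\right\}\right).
\]
For inputs of polynomial length, this saving is superpolynomial even when the network is complete and has almost $m^2$ diseases. The precise statements are Theorems~\ref{thm:batch} and~\ref{thm:mod} in Section~\ref{sec:time}.

\section{The Noisy OR Model}

Diseases $d_1,\ldots,d_n$ are present independently, with probabilities $p_1,\ldots,p_n$. We identify a disease instance with the set $D\subseteq[n]=\{1,\ldots,n\}$ of diseases that are present. Given $D$, the findings are independent, and finding $f$ is absent with probability
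\[
p(f^-\mid D)=q_{0f}\prod_{i\in D}q_{if}.
\]
Here $q_{if}$ is the probability that the link from $d_i$ to $f$ fails to fire, and $q_{0f}$ is the probability that a background cause, the leak, fails to fire. Taking $q_{0f}=1$ gives a gate with no leak. We call $d_i$ a {\em parent} of $f$ if $q_{if}\ne1$.

We observe a set $F^+$ of $m$ positive findings and a set $F^-$ of negative findings, with $p(F^+,F^-)>0$. The input lists every $p_i$, and every $q_{if}$ for observed $f$, as a fraction written in binary. In particular, $L\ge\max\{n+1,m\}$. Time is measured in bit operations on a random-access machine with fair coins. A coin with a given rational bias can be simulated exactly in expected polynomial time. Logarithms are to base 2.

A disease with prior 1 can be merged into the leaks, so we assume that $p_i<1$. The negative findings can then be absorbed into the prior odds. For $D\subseteq[n]$ and $Y\subseteq F^+$, put
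\[
r_i=\frac{p_i}{1-p_i}\prod_{f\in F^-}q_{if},\qquad
r(D)=\prod_{i\in D}r_i,\qquad
\lambda_Y(D)=\prod_{f\in Y}\Bigl(1-q_{0f}\prod_{i\in D}q_{if}\Bigr).
\]
With $C=\prod_i(1-p_i)\prod_{f\in F^-}q_{0f}$, we have $p(D,F^+,F^-)=C\,r(D)\lambda_{F^+}(D)$. Let $Z=\sum_Dr(D)\lambda_{F^+}(D)$. Let $Z_i$ be the same sum after we replace $r_i$ by $0$ and each $q_{0f}$ by $q_{0f}q_{if}$. Then
\begin{equation}\label{eq:post}
p(F^+,F^-)=CZ,\qquad p(d_i^+\mid F^+,F^-)=r_iZ_i/Z.
\end{equation}
Because $\lambda_{F^+}(D)$ is nondecreasing in $D$, we have $Z\le(1+r_i)Z_i$, so each $Z_i$ is positive. Diagnosis therefore reduces to $n+1$ positive sums of the same kind. We write $\Lambda$ for the product of the denominators of all the $r_i$ and $q_{if}$. It has $O(L)$ bits.

Write $q_i(S)=\prod_{f\in S}q_{if}$. Multiplying out $\lambda_{F^+}(D)$ and summing over $D$ gives the quickscore formula
\begin{equation}\label{eq:quick}
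Z=\sum_{S\subseteq F^+}(-1)^{|S|}\,q_0(S)\prod_{i=1}^n\bigl(1+r_iq_i(S)\bigr).
\end{equation}
If $m$ is bounded or $L>2^m$, this formula takes time $L^{O(1)}$, and it also yields exact samples if we fix the diseases one at a time. All our claims are immediate in those cases. From now on, we assume that $m$ exceeds a suitable absolute constant and that $L\le2^m$.

Several lines of work reduce the cost of Equation~\ref{eq:quick} under further assumptions. Factorizations of the gate let variable elimination exploit sparsity \citep{DAmbrosio,Diez}. \citet{JJ} treat some positive findings exactly and bound the effect of the others. We also divide the findings into two groups, but their bounds carry no general guarantee of accuracy; guarantees are known for weak links \citep{NJ}. The recent subexponential algorithms for satisfiability \citep{OpenAI,Anthropic}, as generalized by \citet{Gaspers}, evaluate Equation~\ref{eq:quick} in time $2^{o(m)}L^{O(1)}$ on networks of bounded degree. With $E$ links into the positive findings, the exponent in Gaspers's general bound is of order at least $E/\sqrt{\log E}$. That bound gives no saving once $\Delta$ is much larger than $\sqrt{\log m}$.

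There has also been progress on related problems. When links are deterministic, diagnosis contains set cover on $m$ elements. Set cover can be solved exponentially faster than $2^m$ when the cover has linearly many sets \citep{Nederlof}, or when all sets have size at most $(\log m)/64$ \citep[see also][]{KKN}, the latter bound being due to \citet{CMZ}. Those algorithms optimize over covers and do not sum over them. Ryser's formula for the permanent resembles Equation~\ref{eq:quick}, with linear forms as its factors, and \citet{Curticapean} has improved on it by an exponential factor.

\section{The Batchscore Algorithm}

Both of our algorithms set aside a group $X$ of $k\le m/20$ positive findings, and spend only polynomial time per subset of the remaining group $V=F^+\setminus X$. Divide $V$ into halves $V_1$ and $V_2$ whose sizes differ by at most one, and put $N=2^{\lceil|V|/2\rceil}$. For $S\subseteq V$, write $S_1=S\cap V_1$ and $S_2=S\cap V_2$. A function of $S$ is then an $N\times N$ matrix with rows $S_1$ and columns $S_2$, padded with zeros if necessary.

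We use the following result of \citet{Coppersmith}, in the form proved by \citet[Lemma 2.3 and Appendix A]{Williams}. Over a field with $N^{O(1)}$ elements, a bilinear algorithm multiplies an $N\times R$ matrix by an $R\times N$ matrix in $N^2(\log N)^{O(1)}$ operations whenever $R\le N^{0.172}$.

\begin{lemma}\label{lem:mm}
Let $R\le2^{0.08m}$. For integer matrices with entries of $L^{O(1)}$ bits, an $N\times R$ by $R\times N$ product and an $N\times N$ by $N\times R$ product can each be computed in time $2^{m-k}L^{O(1)}$.
\end{lemma}

\begin{proof}
We have $N\ge2^{0.475m}$, so $R\le N^{0.172}$. Also, $N^2\le2^{m-k+1}$. Separating signs and binary digits reduces either task to $L^{O(1)}$ products of $0$--$1$ matrices. These can be computed modulo a prime in $(N,2N]$. Coppersmith's algorithm handles the first shape. For the second, let $\Gamma$ be $N\times N$, and let $A$ and $Y$ be $N\times R$. The entries of $\Gamma Y$ are the partial derivatives of $\sum_{a,b}\Gamma_{ab}(AY^{\mathsf T})_{ab}$ with respect to the entries of $A$. The construction of \citet{BS} turns a straight-line program for a polynomial into a program for all its first partial derivatives, longer by only a constant factor.
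\end{proof}

The plan is to sample many disease instances that explain $V$, and then to correct for $X$ by rejection. Sampling requires the total weights of partly specified instances. A {\em query} is a pair $(t,A)$ with $0\le t\le n$, $A\subseteq[n]$, and $|A\setminus[t]|\le k$. Its answer is
\[
\nu(t,A)=\sum_{D\supseteq A,\ D\cap[t]=A\cap[t]}r(D)\lambda_V(D).
\]
Thus a query fixes the states of the first $t$ diseases and requires at most $k$ later diseases to be present. Put $W=A\setminus[t]$. The expansion that gave Equation~\ref{eq:quick} now gives
\begin{equation}\label{eq:query}
\nu(t,A)=r(A)\sum_{S\subseteq V}(-1)^{|S|}q_0(S)\prod_{i\in A}q_i(S)\prod_{i>t,\ i\notin W}\bigl(1+r_iq_i(S)\bigr).
\end{equation}
Evaluating this sum once would use our entire time allowance. We shall see that exponentially many queries can share the work.

Suppose first that $W$ is empty. The last product in Equation~\ref{eq:query} then depends only on $t$ and $S$, and the rest of the summand has the form $\prod_{f\in S}y_f$. All such queries with the same $t$ are therefore evaluations of a single multilinear polynomial in the variables $y_f$.

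For general $W$, a few factors are missing from the common product, and we remove them by division of power series. Let
\[
G_t(S,z)=\prod_{i>t}\bigl(1+zr_iq_i(S)\bigr),
\]
and let $g_{t,j}(S)$ be the sum of its coefficients of $z^0,\ldots,z^j$. As formal power series in $z$,
\[
\prod_{i>t,\ i\notin W}\bigl(1+zr_iq_i(S)\bigr)=G_t(S,z)\prod_{i\in W}\ \sum_{a_i\ge0}\bigl(-zr_iq_i(S)\bigr)^{a_i}.
\]
The left side is a polynomial of degree at most $n$, so its value at $z=1$ is the sum of its coefficients of $z^0,\ldots,z^n$. Taking that sum on the right side, we get
\[
\prod_{i>t,\ i\notin W}\bigl(1+r_iq_i(S)\bigr)=\sum_{|a|\le n}g_{t,n-|a|}(S)\prod_{i\in W}\bigl(-r_iq_i(S)\bigr)^{a_i},
\]
where $a=(a_i)_{i\in W}$ ranges over vectors of nonnegative integers, $|a|=\sum_ia_i$, and $0^0=1$. This is a finite identity, valid however large the $r_i$ are. Define
\[
\Phi_{t,j}(y)=\sum_{S\subseteq V}g_{t,j}(S)\prod_{f\in S}y_f,\qquad
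y^{(a)}_f=-q_{0f}\prod_{i\in A}q_{if}\prod_{i\in W}q_{if}^{a_i}.
\]
Equation~\ref{eq:query} becomes
\begin{equation}\label{eq:shared}
\nu(t,A)=r(A)\sum_{|a|\le n}\Phi_{t,n-|a|}\bigl(y^{(a)}\bigr)\prod_{i\in W}(-r_i)^{a_i}.
\end{equation}
The $(n+1)^2$ polynomials $\Phi_{t,j}$ are the same for all queries. The number of terms in Equation~\ref{eq:shared} is at most
\[
M=\binom{n+k}{k}.
\]
It remains to evaluate each polynomial at many points. We do so by a matrix product, an idea used by \citet{NZ}.

\begin{lemma}\label{lem:batch}
If $BM\le2^{0.08m}$, then any $B$ queries can be answered exactly, and deterministically, in total time $2^{m-k}L^{O(1)}$.
\end{lemma}

\begin{proof}
Fix $t$ and $j$. By Equation~\ref{eq:shared}, we need $\Phi_{t,j}$ at no more than $BM$ points $y$. Form the matrices
\[
\Gamma[S_1,S_2]=g_{t,j}(S_1\cup S_2),\qquad Y[S_2,y]=\prod_{f\in S_2}y_f.
\]
Each entry is computed in time $L^{O(1)}$, and is a polynomial of degree $L^{O(1)}$ in the parameters, with integer coefficients. A common power of $\Lambda$ therefore turns all entries into integers of $L^{O(1)}$ bits. Compute $\Gamma Y$ by Lemma~\ref{lem:mm}. Then
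\[
\Phi_{t,j}(y)=\sum_{S_1\subseteq V_1}(\Gamma Y)[S_1,y]\prod_{f\in S_1}y_f.
\]
These sums have at most $NBM\le N^2$ terms in all. Repeat for each $t$ and $j$, and apply Equation~\ref{eq:shared}.
\end{proof}

We now return to the findings in $X$. The simplest approach is to draw $D$ with probability proportional to $r(D)\lambda_V(D)$ and accept it with probability $\lambda_X(D)$. This fails when only very rare diseases explain $X$, because almost every draw is rejected. We repair it with the coverage method of \citet{KLM}, using the fact that $k$ findings never need more than $k$ causes. There are at most $\sum_{j\le k}\binom nj\le M$ sets of at most $k$ diseases. Define
\[
K(D)=\sum_{W\subseteq D,\ |W|\le k}\lambda_X(W).
\]

\begin{lemma}\label{lem:cover}
For every $D$, we have $\lambda_X(D)\le K(D)\le M\lambda_X(D)$.
\end{lemma}

\begin{proof}
Let each link and each leak into $X$ fire independently with its own probability. Let $\mathcal E_W$ be the event that every finding in $X$ has a firing leak or a firing link from $W$. This event has probability $\lambda_X(W)$. If $W\subseteq D$, then $\mathcal E_W$ implies $\mathcal E_D$, which proves the upper bound. If $\mathcal E_D$ occurs, choose one firing link from $D$ for each finding whose leak did not fire. The chosen links come from a set $W\subseteq D$ with $|W|\le k$, and $\mathcal E_W$ occurs. The union bound gives the lower bound.
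\end{proof}

Put
\[
U=\sum_{|W|\le k}\lambda_X(W)\,\nu(0,W)=\sum_Dr(D)\lambda_V(D)K(D).
\]
Since $\lambda_{F^+}=\lambda_V\lambda_X$, Lemma~\ref{lem:cover} gives $Z\le U\le MZ$. One {\em trial} of batchscore has three steps, of which the second is the usual reduction of sampling to counting \citep{JVV}.
\begin{enumerate}
\item Choose a set $W$ with $|W|\le k$, with probability $\lambda_X(W)\nu(0,W)/U$. Set $A=W$.
\item For $t=1,\ldots,n$: if $t\notin A$, add $t$ to $A$ with probability $\nu(t,A\cup\{t\})/\nu(t-1,A)$. Let $D$ be the final set.
\item Accept $D$ with probability $\lambda_X(D)/K(D)$.
\end{enumerate}
Every query in Step 2 is legal, because $A\setminus[t]\subseteq W$. We have $\nu(t-1,A)=\nu(t,A)+\nu(t,A\cup\{t\})$ if $t\notin A$, and $\nu(t-1,A)=\nu(t,A)$ otherwise. Hence only states of positive weight are reached, and the probabilities in Step 2 telescope. Given $W$, each $D\supseteq W$ is produced with probability
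\[
\frac{\nu(n,D)}{\nu(0,W)}=\frac{r(D)\lambda_V(D)}{\nu(0,W)}.
\]
Summing over $W$, we find that $D$ is produced with probability $r(D)\lambda_V(D)K(D)/U$. It is therefore produced and accepted with probability $r(D)\lambda_{F^+}(D)/U$. Consequently, a trial accepts with probability $Z/U\ge1/M$, and an accepted instance has exactly the posterior distribution.

\begin{proposition}\label{prop:batch}
Suppose that $k\le m/20$ and $\binom{n+k}{k}\le2^{m/100}$. In expected time $2^{m-k}L^{O(1)}$, we can
\begin{enumerate}
\item[(a)] draw $\lceil2^{m/20}\rceil$ independent instances exactly from $p(D\mid F^+,F^-)$, and
\item[(b)] compute estimates of $p(F^+,F^-)$ and of every $p(d_i^+\mid F^+,F^-)$ that, with probability at least $1-2^{-m}$, all have relative error at most $2^{-m/40}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $B=\lfloor2^{0.07m}\rfloor$, so that $M\le B$ and $BM\le2^{0.08m}$. One call to Lemma~\ref{lem:batch} gives every $\nu(0,W)$, and hence $U$. Run $B$ independent trials side by side. For each $t$, one further call supplies the numerators that all the trials need in Step 2. The denominators are known from the previous round, directly or by subtraction. Steps 1 and 3 take expected time $ML^{O(1)}$ per trial. The whole batch thus takes expected time $2^{m-k}L^{O(1)}$.

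The number $H$ of accepted trials is binomial, with mean $BZ/U\ge2^{0.06m}/2$. Let $\epsilon=2^{-m/40}$. By the Chernoff bound, $H$ differs from its mean by more than a fraction $\epsilon/3$ with probability at most
\begin{equation}\label{eq:chernoff}
2\exp\Bigl(-\frac{\epsilon^2}{27}\cdot\frac{BZ}{U}\Bigr)\le2\exp\bigl(-2^{0.01m}/54\bigr).
\end{equation}

For (a), run batches until enough trials have accepted, and return the first $\lceil2^{m/20}\rceil$ accepted instances. They are independent and have the posterior distribution. By Equation~\ref{eq:chernoff}, the expected number of batches is $O(1)$.

For (b), estimate $Z$ by $UH/B$, and estimate each $Z_i$ in the same way. Since $n+1\le2^m$ and $m$ is large, Equation~\ref{eq:chernoff} shows that all $n+1$ estimates have relative error at most $\epsilon/3$ with probability at least $1-2^{-m}$. In that event, the quantities in Equation~\ref{eq:post} have relative error at most $\epsilon$.
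\end{proof}

\section{The Modscore Algorithm}

For exact answers, we must sum over the subsets of $X$ instead of sampling. The overall scheme is that of \citet{Williams}: sum out a few variables, and evaluate the result at all settings of the others by a rectangular matrix product. \citet{ACW} and \citet{Tamaki} used this scheme on depth-two circuits with a subquadratic number of gates, building on the probabilistic polynomials of \citet{AW}. The square-root tradeoff below is the same as theirs. We bring Equation~\ref{eq:quick} within its reach by taking discrete logarithms, and we use a polynomial whose error can be checked during the computation.

Let $k\ge1$, let $I$ index the diseases that are parents of some finding in $X$, and let $s=|I|$. Throughout this section we assume that
\begin{equation}\label{eq:cond}
k(s+k)\le\frac{m^2}{10^7\log^2L}.
\end{equation}
This implies that $k\le m/20$.

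By Equation~\ref{eq:quick}, $Z$ is multilinear in the parameters, with integer coefficients. Hence $\Lambda Z$ is an integer, and $0\le\Lambda Z\le\Lambda\prod_i(1+r_i)=2^{O(L)}$. By the Chinese remainder theorem, it suffices to compute $Z$ modulo $O(L)$ primes that do not divide $\Lambda$. Since $\Lambda$ has $O(L)$ prime divisors and $L$ is large, we can take all these primes below $L^2$. Fix one of them, $P$, and regard the parameters as elements of the field $\mathbb F_P$.

A disease outside $I$ has no effect on $X$. Equation~\ref{eq:quick} can therefore be written as
\begin{align}
Z&=\sum_{S\subseteq V}(-1)^{|S|}q_0(S)\,\Psi(S)\prod_{i\in[n]\setminus I}\bigl(1+r_iq_i(S)\bigr),\label{eq:outer}\\
\Psi(S)&=\sum_{T\subseteq X}\ \prod_{i\in I\cup\{0\}}\phi_i(S,T),\label{eq:inner}
\end{align}
where $\phi_0(S,T)=(-1)^{|T|}q_0(T)$, and $\phi_i(S,T)=1+r_iq_i(S_1)q_i(S_2)q_i(T)$ for $i\in I$. Our task is to compute all the values $\Psi(S)$ in polynomial time per value. In the rest of this section, sums over $i$ range over the $u=s+1$ elements of $I\cup\{0\}$.

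We first turn the product in Equation~\ref{eq:inner} into a sum. Choose a generator $\gamma$ of the multiplicative group of $\mathbb F_P$, and tabulate the integer-valued function given by $\ind(\gamma^j)=j$ for $0\le j\le P-2$ and $\ind(0)=uP$. Let
\[
\sigma(S,T)=\sum_i\ind\bigl(\phi_i(S,T)\bigr),\qquad Q=u^2P+1.
\]
Then $0\le\sigma<Q$. The product is $0$ if $\sigma\ge uP$, and is $\gamma^\sigma$ otherwise. If $h_S(j)$ counts the sets $T\subseteq X$ with $\sigma(S,T)=j$, it follows that
\begin{equation}\label{eq:hist}
\Psi(S)=\sum_{j<uP}h_S(j)\,\gamma^j.
\end{equation}

The counts are integers, so approximations suffice to determine them. Write $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$. For $0\le\ell<Q$, define
\[
\widehat h_S(\ell)=\sum_{T\subseteq X}\ee\bigl(\ell\sigma(S,T)/Q\bigr).
\]
Fourier inversion gives
\begin{equation}\label{eq:fourier}
h_S(j)=\frac1Q\sum_{\ell=0}^{Q-1}\widehat h_S(\ell)\,\ee(-\ell j/Q).
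\end{equation}
Suppose that we know each $\widehat h_S(\ell)$ to within $1/4$. We can then evaluate Equation~\ref{eq:fourier} with total error at most $3/8$, and round to obtain $h_S(j)$ exactly.

Fix $\ell$, and let $\alpha_i(S,T)$ be the fractional part of $\ell\ind(\phi_i(S,T))/Q$. The summand of $\widehat h_S(\ell)$ is $\ee(\sum_i\alpha_i)$. The argument $\sum_i\alpha_i$ can be of order $u$, which is too large for a short Taylor series. We can, however, subtract any integer from it. Choose $\tau_i$ independently and uniformly from $\{0,1/Q,\ldots,(Q-1)/Q\}$, using the same choices for all $S$ and $T$. Put
\[
\eta_i(S,T)=\alpha_i(S,T)-\mathbf 1[\tau_i<\alpha_i(S,T)],\qquad \xi(S,T)=\sum_i\eta_i(S,T).
\]
For every choice of the $\tau_i$, we have $\widehat h_S(\ell)=\sum_T\ee(\xi(S,T))$.

For fixed $S$ and $T$, the variables $\eta_i$ are independent. Each lies in an interval of length 1, and each has mean zero because $\alpha_i$ is a multiple of $1/Q$. Let $\theta=\sqrt{(k+1)(u+k)}$. Hoeffding's inequality gives
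\[
\Pr\bigl(|\xi(S,T)|>\theta\bigr)\le2\exp(-2\theta^2/u)\le2e^{-2(k+1)}.
\]
A union bound over the $2^k$ sets $T$ shows that, for each fixed $S$,
\begin{equation}\label{eq:small}
\Pr\bigl(|\xi(S,T)|\le\theta\text{ for all }T\subseteq X\bigr)\ge1/2.
\end{equation}

Let $J=2\lceil20\theta\rceil$, and define the power sums $\mu_j(S)=\sum_T\xi(S,T)^j$ for $0\le j\le J$. For real $x$, the Taylor polynomial of $\exp(\sqrt{-1}\,x)$ of degree $J-1$ has error at most $|x|^J/J!$. Since $J$ is even and $2\pi<7$,
\begin{equation}\label{eq:taylor}
\Bigl|\,\widehat h_S(\ell)-\sum_{j<J}\frac{(2\pi\sqrt{-1})^j}{j!}\,\mu_j(S)\Bigr|\le\frac{7^J\mu_J(S)}{J!}.
\end{equation}
This inequality holds for every choice of the $\tau_i$. We say that $S$ is {\em certified} if its right side, a rational number, is at most $1/8$. For a certified $S$, evaluating the Taylor sum to within $1/8$ gives $\widehat h_S(\ell)$ to within $1/4$.

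In the event of Equation~\ref{eq:small}, the bounds $J!\ge(J/e)^J$ and $J\ge40\theta\ge k+3$ give
\[
\frac{7^J\mu_J(S)}{J!}\le2^k\Bigl(\frac{7e\theta}{J}\Bigr)^J\le2^{k-J}\le\frac18.
\]
Each $S$ is therefore certified with probability at least $1/2$. It remains to compute the power sums.

\begin{lemma}\label{lem:moments}
For any $\ell$ and any choice of the $\tau_i$, all the numbers $\mu_j(S)$, for $j\le J$ and $S\subseteq V$, can be computed exactly in time $2^{m-k}L^{O(1)}$.
\end{lemma}

\begin{proof}
The value $\eta_i(S,T)$ depends on $S_1$ only through $q_i(S_1)\in\mathbb F_P$. For $x\in\mathbb F_P$, let $c_{i,x}(S_2,T)$ be the value of $Q\eta_i$ when $q_i(S_1)$ is replaced by $x$. It is an integer of absolute value less than $Q$, and
\[
Q\,\xi(S,T)=\sum_i\sum_{x\in\mathbb F_P}\mathbf 1[q_i(S_1)=x]\;c_{i,x}(S_2,T).
\]
Raising this equation to the power $j$ and summing over $T$, we get
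\[
Q^j\mu_j(S)=\sum_{(i_1,x_1),\ldots,(i_j,x_j)}
\Bigl(\prod_{b=1}^j\mathbf 1[q_{i_b}(S_1)=x_b]\Bigr)
\Bigl(\sum_{T\subseteq X}\prod_{b=1}^jc_{i_b,x_b}(S_2,T)\Bigr).
\]
The first factor does not involve $S_2$, and the second does not involve $S_1$. The right side is thus a product of an $N\times R$ and an $R\times N$ integer matrix, with $R=(uP)^j\le L^{3J}$.

Since $k\ge1$, we have $2\le\theta\le2\sqrt{k(s+k)}$, and so $J\le40\theta+2\le82\sqrt{k(s+k)}$. Equation~\ref{eq:cond} now gives
\[
\log R\le246\sqrt{k(s+k)}\,\log L\le\frac{246\,m}{\sqrt{10^7}}<0.08m.
\]
The entries of both matrices have $L^{O(1)}$ bits. Filling them in directly takes time $NR2^kL^{O(1)}$, which is within our bound because $R2^k\le2^{0.13m}\le N$. Lemma~\ref{lem:mm} computes the product.
\end{proof}

\begin{proposition}\label{prop:mod}
Suppose that we are given $k\ge1$ positive findings that have $s$ parents in all, and that Equation~\ref{eq:cond} holds. Then $p(F^+,F^-)$ and every $p(d_i^+\mid F^+,F^-)$ can be computed exactly, with no probability of error, in expected time $2^{m-k}L^{O(1)}$.
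\end{proposition}

\begin{proof}
For each prime $P$ and each $\ell<Q$, proceed in rounds. In each round, draw new $\tau_i$, apply Lemma~\ref{lem:moments}, and record an approximation of $\widehat h_S(\ell)$ for every certified $S$. Stop when every $S$ has been certified at least once. After $t$ rounds, some $S$ remains uncertified with probability at most $2^{m-t}$, so the expected number of rounds is $O(m)$.

By Equation~\ref{eq:taylor}, every recorded value is correct to within $1/4$, whatever the random choices were. Equations~\ref{eq:fourier}, \ref{eq:hist}, and~\ref{eq:outer} then give $Z$ modulo $P$. Because $Q$ and $J$ are $L^{O(1)}$, the numerical steps need $L^{O(1)}$ bits of precision and $L^{O(1)}$ time per set $S$. There are $L^{O(1)}$ pairs $(P,\ell)$, so we obtain $Z$ in the stated time. We compute each $Z_i$ in the same way, with the same $X$ and $I$, and apply Equation~\ref{eq:post}.
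\end{proof}

\section{Run-Time Performance of the Algorithms}\label{sec:time}

We obtain the bounds announced in the introduction by choosing how many findings to set aside.

\begin{theorem}\label{thm:batch}
For every two-layer noisy {\sc or} network with rational parameters, and all evidence with $p(F^+,F^-)>0$, batchscore runs in expected time
\[
2^{\,m-m/(2000\log(2+n/m))}\,L^{O(1)}.
\]
It draws $\lceil2^{m/20}\rceil$ independent disease instances exactly from the posterior distribution. With probability at least $1-2^{-m}$, it also gives $p(F^+,F^-)$ and every $p(d_i^+\mid F^+,F^-)$ to relative error at most $2^{-m/40}$.
\end{theorem}

\begin{proof}
Let $y=\log(2+n/m)\ge1$, let $x=m/(2000y)$, and let $X$ be any set of $k=\lfloor x\rfloor$ positive findings. If $k=0$, then $M=1$. Otherwise, $M\le(e(n+m)/k)^k$, and this expression increases with $k$ for $k\le n+m$. Hence
\begin{align*}
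\log M&\le x\log\frac{e(n+m)}{x}
=\frac{m}{2000y}\Bigl(\log(2000e)+\log y+\log\bigl(1+\tfrac nm\bigr)\Bigr)\\
&\le\frac{m\,(13+2y)}{2000y}<\frac m{100}.
\end{align*}
Proposition~\ref{prop:batch} applies, and $2^{m-k}\le2\cdot2^{m-x}$.
\end{proof}

\begin{theorem}\label{thm:mod}
For every two-layer noisy {\sc or} network with rational parameters, and all evidence with $p(F^+,F^-)>0$, modscore returns the exact values of $p(F^+,F^-)$ and of every $p(d_i^+\mid F^+,F^-)$. Its expected time is $2^{m-\kappa}L^{O(1)}$, where
\[
\kappa=\max\left\{\frac{m^2}{10^7(m+n)\log^2L},\ \frac{m}{4000\sqrt{1+\Delta}\,\log L}\right\}
\]
and $\Delta$ is the average number of parents of a positive finding.
\end{theorem}

\begin{proof}
Let $k=\lfloor\kappa\rfloor$. If $k=0$, use Equation~\ref{eq:quick}. Otherwise, let $X$ consist of the $k$ positive findings with the fewest parents. Then $s\le n$ and $s\le k\Delta$, so
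\[
k(s+k)\le\min\{k(n+m),\ k^2(1+\Delta)\}.
\]
Whichever term attains the maximum in the definition of $\kappa$, the corresponding term of this minimum satisfies the bound in Equation~\ref{eq:cond}. Proposition~\ref{prop:mod} applies.
\end{proof}

The table shows the resulting expected times when $L=m^{O(1)}$. Here $\delta\in(0,1]$ is fixed. Quickscore sums $2^m$ terms in every row.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Network & Batchscore & Modscore (exact)\\
\hline
$n=O(m)$ & $2^{m-\Omega(m)}$ & $2^{m-\Omega(m/\log^2m)}$\\
$n\le m^{2-\delta}$ & $2^{m-\Omega(m/\log m)}$ & $2^{m-\Omega(m^\delta/\log^2m)}$\\
$\Delta\le m^{2-\delta}$ & $2^{m-\Omega(m/\log m)}$ & $2^{m-\Omega(m^{\delta/2}/\log m)}$\\
no further restriction & $2^{m-\Omega(m/\log m)}$ & $2^m\,m^{O(1)}$\\
\hline
\end{tabular}
\end{center}

\noindent
The saving of batchscore outweighs its factor $L^{O(1)}$ on longer inputs as well, provided that $\log L=o(\sqrt m)$.

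\section{Weaknesses of the Algorithms}

Neither algorithm is both exact and faster than quickscore on every network. The samples of batchscore are exact, but its probabilities are estimates. The answers of modscore are exact, but Theorem~\ref{thm:mod} gives no saving when every positive finding has $m^2$ or more parents. I do not know whether exact inference on such networks admits a superpolynomial saving.

The saving of batchscore also decreases as $n$ grows, and removing this dependence would have consequences for set cover. Given $n$ sets that together cover $m$ elements, make each set a disease and each element a positive finding with no leak. Put $q_{if}=0$ if set $i$ contains $f$, put $q_{if}=1$ otherwise, and give every disease the odds $r=2^{-n-2}$. If a smallest cover has $t$ sets, then
\[
r^t\le Z\le2^nr^t=r^{t-1}/4.
\]
An estimate of $p(F^+)=CZ$ with relative error $1/3$ therefore determines $t$. Thus Theorem~\ref{thm:batch} solves set cover, with sets of any size and bounded probability of error, in time $2^{m-\Omega(m/\log(2+n/m))}(n+m)^{O(1)}$. A bound of $(2-\epsilon)^mL^{O(1)}$ in that theorem, for an absolute constant $\epsilon>0$, would refute the randomized form of the logarithmic set cover conjecture of \citet{KT}.

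Finally, the results are asymptotic. I have not optimized the constants or implemented the algorithms, and they offer no advantage on cases of the size that arises in QMR. Both store matrices with about $2^{m-k}$ entries, whereas quickscore needs only polynomial space.

\section{Conclusion}

Diagnosis in the noisy {\sc or} model does not require a separate computation for each subset of the positive findings. Exponentially many conditional sums can be computed for about the price of one, and this yields a smaller exponent for exact sampling and accurate estimation on every network. For inputs of polynomial length, exact probabilities can also be computed superpolynomially faster than by quickscore, provided that the positive findings have $o(m^2/\log^4m)$ parents on average. Matching these bounds deterministically, and extending the exact saving to denser networks, remain open.

\begin{thebibliography}{99}

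\bibitem[Alman et al.(2016)]{ACW}
Alman, J., Chan, T.~M., and Williams, R. (2016). Polynomial representations of threshold functions and algorithmic applications. In {\em Proceedings of FOCS}.

\bibitem[Alman and Williams(2015)]{AW}
Alman, J. and Williams, R. (2015). Probabilistic polynomials and Hamming nearest neighbors. In {\em Proceedings of FOCS}.

\bibitem[Anthropic(2026)]{Anthropic}
Anthropic (Claude) (2026). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.

\bibitem[Baur and Strassen(1983)]{BS}
Baur, W. and Strassen, V. (1983). The complexity of partial derivatives. {\em Theoretical Computer Science}, 22:317--330.

\bibitem[Chen et al.(2026)]{CMZ}
Chen, L., Mao, Y., and Zhang, G. (2026). Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587.

\bibitem[Coppersmith(1982)]{Coppersmith}
Coppersmith, D. (1982). Rapid multiplication of rectangular matrices. {\em SIAM Journal on Computing}, 11:467--471.

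\bibitem[Curticapean(2026)]{Curticapean}
Curticapean, R. (2026). Get permanent results faster by counting stars. arXiv:2611.03636.

\bibitem[D'Ambrosio(1994)]{DAmbrosio}
D'Ambrosio, B. (1994). Symbolic probabilistic inference in large BN2O networks. In {\em Proceedings of UAI}.

\bibitem[D\'{\i}ez and Gal\'an(2003)]{Diez}
D\'{\i}ez, F.~J. and Gal\'an, S.~F. (2003). Efficient computation for the noisy MAX. {\em International Journal of Intelligent Systems}, 18:165--177.

\bibitem[Gaspers(2026)]{Gaspers}
Gaspers, S. (2026). A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

\bibitem[Heckerman(1989)]{Heckerman}
Heckerman, D. (1989). A tractable inference algorithm for diagnosing multiple diseases. In {\em Proceedings of UAI}. Corrected version, arXiv:1304.1511.

\bibitem[Jaakkola and Jordan(1999)]{JJ}
Jaakkola, T.~S. and Jordan, M.~I. (1999). Variational probabilistic inference and the QMR-DT network. {\em Journal of Artificial Intelligence Research}, 10:291--322.

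\bibitem[Jerrum et al.(1986)]{JVV}
Jerrum, M.~R., Valiant, L.~G., and Vazirani, V.~V. (1986). Random generation of combinatorial structures from a uniform distribution. {\em Theoretical Computer Science}, 43:169--188.

\bibitem[Karp et al.(1989)]{KLM}
Karp, R.~M., Luby, M., and Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. {\em Journal of Algorithms}, 10:429--448.

\bibitem[Koana et al.(2026)]{KKN}
Koana, T., Kumabe, S., and Nederlof, J. (2026). Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927.

\bibitem[Krauthgamer and Trabelsi(2019)]{KT}
Krauthgamer, R. and Trabelsi, O. (2019). The set cover conjecture and subgraph isomorphism with a tree pattern. In {\em Proceedings of STACS}.

\bibitem[Nederlof(2016)]{Nederlof}
Nederlof, J. (2016). Finding large set covers faster via the representation method. In {\em Proceedings of ESA}. arXiv:1608.03439.

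\bibitem[Ng and Jordan(1999)]{NJ}
Ng, A.~Y. and Jordan, M.~I. (1999). Approximate inference algorithms for two-layer Bayesian networks. In {\em Advances in Neural Information Processing Systems 12}.

\bibitem[N\"usken and Ziegler(2004)]{NZ}
N\"usken, M. and Ziegler, M. (2004). Fast multipoint evaluation of bivariate polynomials. In {\em Proceedings of ESA}.

\bibitem[OpenAI(2026)]{OpenAI}
OpenAI (2026). The Exponential Time Hypothesis is false. Preprint, October 2026.

\bibitem[Tamaki(2016)]{Tamaki}
Tamaki, S. (2016). A satisfiability algorithm for depth two circuits with a sub-quadratic number of symmetric and threshold gates. ECCC report TR16-100.

\bibitem[Williams(2014)]{Williams}
Williams, R. (2014). New algorithms and lower bounds for circuits with linear threshold gates. In {\em Proceedings of STOC}. arXiv:1401.2444.

\end{thebibliography}

\end{document}
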